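\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}

\title{Semidefinite Programming Approximation Schemes for Matrix Optimization over a Linear System with Polytopic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix optimization problem is considered in which the transition matrix and the controls of a linear system are chosen together to track given references over $N$ stages. The output matrix has full column rank, and the constraint set is compact and semidefinite representable. The feasible transition matrices lie in the convex hull of $k$ given matrices whose norms, in output coordinates, are at most $\beta$. We construct semidefinite programming (SDP) relaxations, the $s$th of which has at most $(k+1)^s$ blocks. For the least-squares error, it yields a feasible solution with approximation ratio $\sqrt{1+4G^2/s}$, where $G^2=\sum_{t=1}^{N-1}\beta^{2t}$. The ratio does not depend on the state dimension, on $k$, on the references or on the constraints. For fixed $\beta<1$, this is a polynomial-time approximation scheme over all horizons. Under the gap exponential time hypothesis, no algorithm whose running time is a polynomial of degree $s$ attains the ratio $\sqrt{1+cG^2/s}$, for a constant $c>0$. Hence the trade-off between time and accuracy is optimal up to a constant factor in $s$. For the cumulative error, which is a sum of norms, the scheme is polynomial for fixed $N$ and $\beta$, and quasi-polynomial for fixed $\beta<1$. Under the exponential time hypothesis, the latter cannot be made polynomial.
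\end{abstract}

\section{Introduction}\label{section:1}
A convex hull of finitely many matrices is a standard description of uncertainty in the control of discrete-time linear systems \cite{Kothare1996}. Robust control protects against the worst matrix in this set. In design and estimation problems, one looks for the best matrix instead. Xu, Fang and Xing \cite{XFX} formulated this task as the following matrix optimization problem over an uncertain linear system:
\begin{equation}\tag{MOPUL}\label{MOPUL}
\begin{aligned}
\min_{A,U,\omega}&~~\lambda_1f_1(A)+\lambda_2f_2(U)+\lambda_3f_3(\omega)\\
{\rm s.t.}&~~x_t=Ax_{t-1}+Bu_{t-1},~~y_t=Cx_t,~~t=1,2,\ldots,N,\\
&~~E_q(A,U)\coloneqq\Big(\sum_{t=1}^N\Vert y_t-r_t\Vert_2^q\Big)^{1/q}\leq\omega,\\
&~~(A,U,\omega)\in\mathcal S.
\end{aligned}
\end{equation}
The decision variables are the transition matrix $A\in\R^{n\times n}$, the control $U=(u_0,\ldots,u_{N-1})\in\R^{m\times N}$ and the control level $\omega$. The data are $N\geq2$, $x_0$, $B$, a matrix $C\in\R^{p\times n}$ of full column rank, the references $r_t$, weights $\lambda_i\geq0$, and semidefinite representable (SD representable) $f_i$ and $\mathcal S$ \cite{BenTal2001}. The model of \cite{XFX} uses the cumulative error $E_1$. We also treat the least-squares error $E_2$.

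The difficulty of (\ref{MOPUL}) is already present in the error minimization problem
\begin{equation}\tag{P}\label{P}
v^*\coloneqq\min\{E_q(A,U)\mid(A,U)\in\mathcal T\},\qquad q\in\{1,2\},
\end{equation}
where $\mathcal T$ is nonempty, compact and SD representable. Write $\hat A\coloneqq CAC^\dag$. In \cite{XFX}, the state $x_{t-1}$ in the dynamics is replaced by $C^\dag r_{t-1}$, which gives a semidefinite program (SDP). If $\Vert\hat A\Vert_2\leq\beta$ for all feasible $A$, the analysis there yields the approximation ratio $(1+\beta)\sum_{t=0}^{N-1}\beta^t$ for $q=1$. That model has no parameter with which more computation buys a better ratio.

We determine how much accuracy can be bought under \emph{polytopic uncertainty}. This means that matrices $V_1,\ldots,V_k$ are given with
\begin{equation}\label{polytopic}
\mathcal T\subseteq\conv\{V_1,\ldots,V_k\}\times\R^{m\times N},\qquad\Vert\hat V_i\Vert_2\leq\beta,~~i=1,2,\ldots,k.
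\end{equation}
The set $\mathcal T$ may impose further constraints and may couple $A$ with $U$. Put
\begin{equation}\label{G}
G_q\coloneqq\Big(\sum_{t=1}^{N-1}\beta^{qt}\Big)^{1/q},\qquad L\coloneqq\lceil\log_2N\rceil.
\end{equation}

Several earlier lines of work are related. Convex upper bounds on the simulation error are developed in \cite{Tobenkin2017}, and a convergent SDP hierarchy for learning linear systems in \cite{Zhou2020}. To our knowledge, no approximation ratio is known for either. Polynomials of fixed degree can be minimized over the simplex by approximation schemes \cite{Bomze2002,deKlerk2006}, and sparse convex combinations give additive approximations to bilinear problems \cite{Barman2018}. These errors are measured against the range of the objective or the size of the data. Both may exceed $v^*$ by an arbitrary factor in (\ref{P}), and a sparse combination of the $V_i$ need not be feasible. For autoregressive probability models, computational lower bounds on error amplification are given in \cite{Rohatgi2025,Jiang2026}.

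Our first contribution is a sequence of SDP relaxations of (\ref{P}) under (\ref{polytopic}). The $s$th relaxation has $\binom{k+s}{s}$ blocks. It gives a lower bound on $v^*$ and a feasible solution, whose values differ by at most the factor
\begin{equation}\label{ratios}
\sqrt{1+4G_2^2/s}\quad\text{for }q=2,\qquad 1+2G_1\sqrt{L/s}\quad\text{for }q=1
\end{equation}
(Theorem \ref{thm:main}). For fixed $N$ and $\beta$, both cases have a polynomial-time approximation scheme (PTAS). For fixed $\beta<1$ and arbitrary $N$, the scheme is polynomial for $q=2$ and quasi-polynomial for $q=1$.

Our second contribution is a set of conditional lower bounds for all algorithms. Under the gap exponential time hypothesis, the ratio $\sqrt{1+cG_q^2/s}$ cannot be attained in time $O(\ell^s)$, where $\ell$ is the input size and $c>0$ is a constant (Theorem \ref{thm:lower}). For $q=2$, this matches (\ref{ratios}) up to a constant factor in $s$, for every $N$, $\beta$ and $s$. For $q=1$, the exponential time hypothesis rules out a PTAS over all horizons even when $\beta=1/2$ (Theorem \ref{thm:log}). Under that hypothesis, the two errors therefore have different complexity.

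Our third contribution extends the scheme in three directions. The full model (\ref{MOPUL}) is solved with a small relative violation of the control level, provided that this level is bounded away from zero. The matrix $B$ becomes a decision variable, as suggested in \cite{XFX}, for uniformly stabilizable systems with quadratically penalized, unconstrained controls. Finally, in fixed state dimension with $C=I$, the scheme is fully polynomial for matrices of bounded norm and spectral radius at most one. Beyond spectral radius one, even a scalar system is NP-hard to approximate within an exponential factor.

The relaxation uses the lifting of Sherali and Adams \cite{Sherali1990} and Lov\'asz and Schrijver \cite{Lovasz1991}. Rounding by repeated conditioning is due to \cite{Barak2011,Raghavendra2012}. The closest uses of it are the de Finetti theorems for bilinear problems in \cite{Brandao2017,Berta2022}, whose additive errors depend on a dimension. We replace their entropy by the tracking error itself and use martingale inequalities in the manner of Pisier \cite{Pisier1975}. This makes the bounds relative and independent of the dimension.

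Section \ref{section:2} lists models satisfying (\ref{polytopic}). Section \ref{section:3} constructs and analyzes the relaxations. Section \ref{section:4} proves the lower bounds, and Section \ref{section:5} concludes.

\textbf{Notations.} $X^\dag$ is the Moore--Penrose inverse, and $\Vert\cdot\Vert_2$ is the Euclidean or the spectral norm. For a sequence $e=(e_1,\ldots,e_N)$ of vectors, $\Vert e\Vert_{2,q}\coloneqq(\sum_t\Vert e_t\Vert_2^q)^{1/q}$. The standard simplex in $\R^k$ is $\Delta_k$. For a vector $\alpha$ of $k$ nonnegative integers, $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$, and $\alpha\oplus i$ is $\alpha$ with its $i$th entry increased by one. As in \cite{XFX}, upper bounds on running time regard an SDP as solvable in polynomial time; see Remark \ref{rem:time}.

\section{Applications}\label{section:2}
This section gives three settings in which (\ref{polytopic}) holds. We will show that $G_q$ in (\ref{ratios}) may be replaced by $\varrho\kappa$, where
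\begin{equation}\label{kappa}
\varrho\coloneqq\max_i\Vert\hat V_i-\hat V_0\Vert_2,\qquad\kappa\coloneqq\max_{(A,U)\in\mathcal T}\sum_{t=0}^{N-2}\Vert\hat A^t\Vert_2,
\end{equation}
and $V_0$ is any matrix. We take $C=I$ in all three settings.

\subsection{Optimal tracking with a polytopic model}
In the tracking model of \cite[Subsection 2.1]{XFX}, the matrix $A$ may range over a polytope with given vertices, while $U$ obeys bounds on its size and its variation. Suppose that the polytope is quadratically stable, that is, $\Vert TV_iT^{-1}\Vert_2\leq\gamma<1$ for some $T$ and all $i$. Then $\kappa\leq\Vert T\Vert_2\Vert T^{-1}\Vert_2/(1-\gamma)$ for every horizon.

\subsection{Budgeted changes of a transition matrix}
In epidemic control and input-output planning, a current matrix $A^{\rm r}$ is modified at a cost. A budget $\sum_{i,j}|A_{ij}-A^{\rm r}_{ij}|\leq b$ defines a polytope with $k=2n^2$ vertices and $\varrho=b$. Sign conditions, zero patterns and joint budgets for $A$ and $U$ can be placed in $\mathcal T$.

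\subsection{Estimation of a mixture of Markov chains}
Suppose that observed frequencies $r_t$ are fitted by a mixture $P$ of $k$ given doubly stochastic matrices, possibly under a bound on the nuclear norm. Then $\beta=1$. Now suppose that the second singular values of these matrices are at most $\gamma<1$. The distributions satisfy $x_t=(P-\boldsymbol{1}\boldsymbol{1}^{\rm T}/n)x_{t-1}+\boldsymbol{1}/n$, and in this form we may take $\beta=\gamma$.

\section{Semidefinite approximation}\label{section:3}
We build the relaxations in Subsection \ref{sub:model} and bound their ratios in Subsection \ref{sub:ratio}, assuming (\ref{polytopic}). The extensions are in Subsection \ref{sub:ext}.

\subsection{Approximation model}\label{sub:model}
Let $r_0\coloneqq Cx_0$ and $e_t\coloneqq y_t-r_t$. Since $C^\dag C=I$, the errors satisfy
\begin{equation}\label{error}
e_0=\boldsymbol0,\qquad e_t=\hat Ae_{t-1}+\hat Ar_{t-1}+CBu_{t-1}-r_t,\quad t=1,2,\ldots,N.
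\end{equation}
The only term that is not affine in $(A,U,e)$ is $\hat Ae_{t-1}$, and the model of \cite{XFX} drops it. We keep it. Write $A=\sum_i\theta_iV_i$ with $\theta\in\Delta_k$, multiply (\ref{error}) by the monomials $\theta^\alpha$, and replace the products $\theta^\alpha(1,A,U,e)$ by new variables $(\pi_\alpha,A_\alpha,U_\alpha,e_\alpha)$ for $|\alpha|\leq s$. With
\[
\mathcal K\coloneqq\{(\pi,\pi A,\pi U)\mid\pi\geq0,\ (A,U)\in\mathcal T\}
\]
and the convention $e_{\alpha,0}=\boldsymbol0$, the relaxation of level $s\geq1$ is
\begin{equation}\tag{R$_s$}\label{Rs}
\begin{aligned}
\min&~~\sum_{|\alpha|=s}\frac{s!}{\alpha!}\tau_\alpha\\
{\rm s.t.}&~~\pi_{\boldsymbol0}=1,\\
&~~(\pi_\alpha,A_\alpha,U_\alpha,e_\alpha)=\sum_{i=1}^k(\pi_{\alpha\oplus i},A_{\alpha\oplus i},U_{\alpha\oplus i},e_{\alpha\oplus i}),&&|\alpha|<s,\\
&~~A_\alpha=\sum_{i=1}^k\pi_{\alpha\oplus i}V_i,&&|\alpha|<s,\\
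&~~e_{\alpha,t}=\sum_{i=1}^k\hat V_ie_{\alpha\oplus i,t-1}+\hat A_\alpha r_{t-1}+CBu_{\alpha,t-1}-\pi_\alpha r_t,&&|\alpha|<s,\ 1\leq t\leq N,\\
&~~(\pi_\alpha,A_\alpha,U_\alpha)\in\mathcal K,\quad\Vert e_\alpha\Vert_{2,q}^2\leq\pi_\alpha\tau_\alpha,\quad\tau_\alpha\geq0,&&|\alpha|=s.
\end{aligned}
\end{equation}
Let $v_s$ be the square root of its optimal value.

\begin{thm}\label{thm:sdp}
Problem (\ref{Rs}) is an SDP with $\binom{k+s}{s}\leq\min\{(k+1)^s,(s+1)^k\}$ blocks of variables and constraints, each of size polynomial in that of (\ref{P}). Its minimum is attained, and $v_s\leq v^*$.
\end{thm}
\begin{proof}
Take a semidefinite representation of $\mathcal T$, multiply its constant terms by $\pi$, and add $\pi\geq0$. For $\pi>0$, this describes $\pi\mathcal T$. For $\pi=0$, every solution is a recession direction of the compact set $\mathcal T$ and hence is zero. So $\mathcal K$ is SD representable. The constraint on $e_\alpha$ is equivalent to $\Vert e_\alpha\Vert_{2,q}\leq\xi_\alpha$ and $\xi_\alpha^2\leq\pi_\alpha\tau_\alpha$ for some $\xi_\alpha$, which can be written with second-order cones. All other constraints are linear.

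Let $(A,U)\in\mathcal T$ have the error sequence $e$, and let $A=\sum_i\theta_iV_i$ with $\theta\in\Delta_k$. Then
\[
(\pi_\alpha,A_\alpha,U_\alpha,e_\alpha,\tau_\alpha)=\theta^\alpha\left(1,A,U,e,\Vert e\Vert_{2,q}^2\right)
\]
is feasible by (\ref{error}). Its objective value is $\Vert e\Vert_{2,q}^2$ by the multinomial theorem. Hence $v_s\leq v^*$. The sublevel sets of (\ref{Rs}) are compact, so the minimum is attained.
\end{proof}

Given a feasible point of (\ref{Rs}), call $\alpha$ \emph{active} if $|\alpha|<s$ and $\pi_\alpha>0$. The \emph{rounded solution} is the pair $(A_\alpha,U_\alpha)/\pi_\alpha$ with the smallest true error $E_q$ among all active $\alpha$. It is found by simulating the system once for each active $\alpha$.

\subsection{Approximation ratios}\label{sub:ratio}
The analysis uses one constant of the system.

\begin{defn}\label{def:gain}
A number $\Gamma\geq0$ is a \emph{gain bound} if the following holds. Let $\theta\in\Delta_k$ be such that $A=\sum_i\theta_iV_i$ is part of a pair in $\mathcal T$, and let $w^1,\ldots,w^k\in(\R^p)^N$ satisfy $\sum_i\theta_iw^i=\boldsymbol0$. Then the sequence
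\begin{equation}\label{z}
z_1=\boldsymbol0,\qquad z_{t+1}=\hat Az_t+\sum_i\theta_i\hat V_iw^i_t,\quad t=1,2,\ldots,N-1,
\end{equation}
satisfies $\Vert z\Vert_{2,q}\leq\Gamma\big(\sum_i\theta_i\Vert w^i\Vert_{2,q}^2\big)^{1/2}$.
\end{defn}

\begin{lem}\label{lem:gain}
Both $G_q$ in (\ref{G}) and $\varrho\kappa$ in (\ref{kappa}) are gain bounds.
\end{lem}
\begin{proof}
We have $z_{t+1}=\sum_i\theta_i\hat V_i(z_t+w^i_t)$. By convexity,
\[
\Vert z_{t+1}\Vert_2^q\leq\beta^q\sum_i\theta_i\Vert z_t+w_t^i\Vert_2^q\leq\beta^q\Big(\Vert z_t\Vert_2^q+\sum_i\theta_i\Vert w^i_t\Vert_2^q\Big).
\]
The last step is the triangle inequality for $q=1$. For $q=2$ it is an equality, because $\sum_i\theta_iw_t^i=\boldsymbol0$. Iterating and summing over $t$ gives $\Vert z\Vert_{2,q}^q\leq G_q^q\sum_i\theta_i\Vert w^i\Vert_{2,q}^q$. The first claim follows, with the Cauchy--Schwarz inequality when $q=1$.

For the second claim, the forcing term in (\ref{z}) equals $g_t=\sum_i\theta_i(\hat V_i-\hat V_0)w^i_t$. Thus $\Vert g\Vert_{2,q}\leq\varrho\sum_i\theta_i\Vert w^i\Vert_{2,q}$. Since $z_{t+1}=\sum_{j=0}^{t-1}\hat A^jg_{t-j}$, the triangle inequality gives $\Vert z\Vert_{2,q}\leq\kappa\Vert g\Vert_{2,q}$.
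\end{proof}

We need two further lemmas. Define
\[
\rho_2(\Gamma,s)\coloneqq\sqrt{1+4\Gamma^2/s},\qquad\rho_1(\Gamma,s)\coloneqq1+2\Gamma\sqrt{L/s}.
\]

\begin{lem}[Ball, Carlen and Lieb \cite{Ball1994}]\label{lem:BCL}
Let $1<\nu\leq2$, and let $h$ be the square of the Schatten $\nu$-norm. Then $\frac12h(X+Y)+\frac12h(X-Y)\geq h(X)+(\nu-1)h(Y)$ for all matrices $X$ and $Y$ of the same size.
\end{lem}

\begin{lem}\label{lem:martingale}
Let $Z_0,\ldots,Z_s$ be a martingale in $(\R^p)^N$ for a filtration $(\mathcal F_j)$ of a finite probability space. Suppose that a number $\bar v\geq0$ satisfies, with probability one,
\begin{equation}\label{node}
\bar v\leq\Vert Z_j\Vert_{2,q}+\Gamma\,\Ex\big[\Vert Z_{j+1}-Z_j\Vert_{2,q}^2\mid\mathcal F_j\big]^{1/2},\quad j=0,1,\ldots,s-1.
\end{equation}
Then $\bar v\leq\rho_q(\Gamma,s)\big(\Ex\Vert Z_s\Vert_{2,q}^2\big)^{1/2}$.
\end{lem}
\begin{proof}
Let $a_j=(\Ex\Vert Z_j\Vert_{2,q}^2)^{1/2}$ and $b_j=(\Ex\Vert Z_{j+1}-Z_j\Vert_{2,q}^2)^{1/2}$. Jensen's inequality gives $a_0\leq\cdots\leq a_s$. Minkowski's inequality applied to (\ref{node}) gives
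\begin{equation}\label{ab}
\bar v\leq a_j+\Gamma b_j,\quad j=0,1,\ldots,s-1.
\end{equation}

Let $q=2$. We may assume $\bar v>a_s$, and then $\Gamma>0$. Put $D_j=\bar v^2-a_j^2>0$. Martingale increments are orthogonal, so $D_j-D_{j+1}=b_j^2$. By (\ref{ab}), $D_j\leq2\bar v(\bar v-a_j)\leq2\bar v\Gamma b_j$. Hence
\[
\frac1{D_{j+1}}-\frac1{D_j}=\frac{b_j^2}{D_jD_{j+1}}\geq\frac{b_j^2}{D_j^2}\geq\frac1{4\bar v^2\Gamma^2}.
\]
Summing over $j$ and using $D_0\leq\bar v^2$, we get $\bar v^2/D_s\geq1+s/(4\Gamma^2)$. Therefore $a_s^2=\bar v^2-D_s\geq\bar v^2s/(s+4\Gamma^2)$, as claimed.

Let $q=1$. Put $\nu=1+1/L$ and $h(e)=\Vert e\Vert_{2,\nu}^2$. The block diagonal matrix whose blocks are the columns $e_1,\ldots,e_N$ has Schatten $\nu$-norm $\Vert e\Vert_{2,\nu}$, so Lemma \ref{lem:BCL} applies to $h$. It shows that the continuous function $\xi\mapsto h(e+\xi w)-\xi^2h(w)/L$ is midpoint convex, and hence convex. Consequently,
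\[
h(e+w)\geq h(e)+\langle g,w\rangle+h(w)/L
\]
for every subgradient $g$ of $h$ at $e$. Take $e=Z_j$ and $w=Z_{j+1}-Z_j$. The linear term has expectation zero, so summing over $j$ gives
\[
\sum_{j=0}^{s-1}\Ex h(Z_{j+1}-Z_j)\leq L\,\Ex h(Z_s).
\]
By H\"older's inequality, $\Vert e\Vert_{2,\nu}\leq\Vert e\Vert_{2,1}\leq N^{1/(L+1)}\Vert e\Vert_{2,\nu}\leq2\Vert e\Vert_{2,\nu}$. Thus $\sum_jb_j^2\leq4La_s^2$, and some $j$ has $b_j\leq2a_s\sqrt{L/s}$. Now (\ref{ab}) gives the claim.
\end{proof}

\begin{thm}\label{thm:main}
Assume (\ref{polytopic}), and let $\Gamma$ be a gain bound, for example $G_q$ or $\varrho\kappa$. For every feasible point of (\ref{Rs}) with objective value $v^2$, $v\geq0$, the rounded solution $(\bar A,\bar U)$ belongs to $\mathcal T$ and satisfies $E_q(\bar A,\bar U)\leq\rho_q(\Gamma,s)v$. In particular, for an optimal point,
\[
v_s\leq v^*\leq E_q(\bar A,\bar U)\leq\rho_q(\Gamma,s)\,v_s.
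\]
\end{thm}
\begin{proof}
Every tuple $(\pi_\alpha,A_\alpha,U_\alpha,e_\alpha)$ is a sum of tuples of level $s$, and $\mathcal K$ is a convex cone. Hence $(\pi_\alpha,A_\alpha,U_\alpha)\in\mathcal K$ for all $\alpha$, and all candidates of the rounding belong to $\mathcal T$. If $\pi_\alpha=0$, then all summands have weight zero, and the last constraint gives $e_\alpha=\boldsymbol0$.

Fix an active $\alpha$. Put $(A,U,\tilde e)=(A_\alpha,U_\alpha,e_\alpha)/\pi_\alpha$ and $\theta_i=\pi_{\alpha\oplus i}/\pi_\alpha$. Let $w^i=e_{\alpha\oplus i}/\pi_{\alpha\oplus i}-\tilde e$ if $\theta_i>0$, and $w^i=\boldsymbol0$ otherwise. Dividing the constraints for $\alpha$ by $\pi_\alpha$ gives $\theta\in\Delta_k$, $A=\sum_i\theta_iV_i$, $\sum_i\theta_iw^i=\boldsymbol0$ and
\[
\tilde e_t=\hat A\tilde e_{t-1}+\sum_i\theta_i\hat V_iw^i_{t-1}+\hat Ar_{t-1}+CBu_{t-1}-r_t,
\]
where $\tilde e_0=w^i_0=\boldsymbol0$. Let $e$ be the true error sequence of $(A,U)$. By (\ref{error}), $z=\tilde e-e$ satisfies (\ref{z}). Therefore
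\begin{equation}\label{active}
E_q(\bar A,\bar U)\leq\Vert e\Vert_{2,q}\leq\Vert\tilde e\Vert_{2,q}+\Gamma\Big(\sum_i\theta_i\Vert w^i\Vert_{2,q}^2\Big)^{1/2}.
\end{equation}

For a word $(i_1,\ldots,i_s)\in\{1,\ldots,k\}^s$, let $\alpha(j)=\boldsymbol0\oplus i_1\oplus\cdots\oplus i_j$. Draw the word with probability $\pi_{\alpha(s)}$. By the first two constraints, this is a probability distribution, and the prefix $(i_1,\ldots,i_j)$ has probability $\pi_{\alpha(j)}$. By the second constraint,
\[
Z_j\coloneqq e_{\alpha(j)}/\pi_{\alpha(j)}
\]
is a martingale for the filtration of prefixes. Given a prefix with $\alpha(j)=\alpha$, the increment $Z_{j+1}-Z_j$ is $w^{i_{j+1}}$, and $i_{j+1}$ has distribution $\theta$. So (\ref{active}) is exactly (\ref{node}) with $\bar v=E_q(\bar A,\bar U)$. Finally,
\[
\Ex\Vert Z_s\Vert_{2,q}^2=\sum_{|\alpha|=s,\ \pi_\alpha>0}\frac{s!}{\alpha!}\frac{\Vert e_\alpha\Vert_{2,q}^2}{\pi_\alpha}\leq v^2.
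\]
Lemma \ref{lem:martingale} and Theorem \ref{thm:sdp} complete the proof.
\end{proof}

\begin{rem}\label{rem:time}
The ratio is at most $1+\varepsilon$ when $s\geq2\Gamma^2/\varepsilon$ for $q=2$, and when $s\geq4\Gamma^2L/\varepsilon^2$ for $q=1$. If $\beta<1$, then $G_2^2\leq\beta^2/(1-\beta^2)$ and $G_1\leq\beta/(1-\beta)$. This gives the schemes stated in Section \ref{section:1}. Exact optimality in (\ref{Rs}) is not needed. A feasible point whose value is within $\eta^2$ of the minimum adds at most $\rho_q(\Gamma,s)\eta$ to the bound.
\end{rem}

\subsection{Three extensions}\label{sub:ext}
\subsubsection{General objective functions}
The full model reduces to (\ref{P}) by slicing the range of the control level.

\begin{thm}\label{thm:general}
Let $\mathcal S$ be a compact subset of $\conv\{V_1,\ldots,V_k\}\times\R^{m\times N}\times[\omega^{\rm l},\omega^{\rm u}]$ with $\omega^{\rm l}>0$ and $\Vert\hat V_i\Vert_2\leq\beta$. Let the objective $F$ of (\ref{MOPUL}) be continuous on $\mathcal S$, and let $\varepsilon>0$ satisfy $\rho_q(G_q,s)\leq1+\varepsilon$. Suppose that (\ref{MOPUL}) has a feasible point with $F\leq v$, for a given $v$. Then $O(1+\log_{1+\varepsilon}(\omega^{\rm u}/\omega^{\rm l}))$ SDPs, each with at most $\binom{k+s}{s}$ blocks, yield $(A,U,\omega)\in\mathcal S$ with
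\[
F(A,U,\omega)\leq v,\qquad E_q(A,U)\leq(1+\varepsilon)^2\omega.
\]
\end{thm}
\begin{proof}
For each $\omega_j=(1+\varepsilon)^j\omega^{\rm l}\leq\omega^{\rm u}$, $j\geq0$, let $\mathcal S_j$ consist of the points of $\mathcal S$ with $F\leq v$ and $\omega_j\leq\omega\leq(1+\varepsilon)\omega_j$. Its projection $\mathcal T_j$ on $(A,U)$ is compact and SD representable. Apply Theorem \ref{thm:main} to every nonempty $\mathcal T_j$. Some $\mathcal S_j$ contains the assumed feasible point. For this $j$, the rounded solution has $E_q(A,U)\leq(1+\varepsilon)^2\omega_j$. One more SDP finds $\omega$ with $(A,U,\omega)\in\mathcal S_j$, and $\omega\geq\omega_j$.
\end{proof}
If the procedure fails, then $v$ is below the optimal value of (\ref{MOPUL}). Bisection on $v$ therefore gives such a point whose objective value exceeds the optimum by at most any prescribed amount.

\subsubsection{The input matrix as a decision variable}
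Let $\mathcal H$ be a nonempty compact SD representable subset of $\conv\{V_1,\ldots,V_k\}$, where now $V_i\in\R^{n\times(n+m)}$ and $\Vert V_i\Vert_2\leq\beta$. Given reference controls $u^{\rm r}_t$, consider
\begin{equation}\tag{PB}\label{PB}
\begin{aligned}
\min_{(A~B)\in\mathcal H,\ U\in\R^{m\times N}}&~~\sum_{t=1}^N\Vert x_t-r_t\Vert_2^2+\sum_{t=0}^{N-1}\Vert u_t-u_t^{\rm r}\Vert_2^2\\
{\rm s.t.}\qquad&~~x_t=Ax_{t-1}+Bu_{t-1},~~t=1,2,\ldots,N.
\end{aligned}
\end{equation}
Here the matrices $A$ may be unstable.

\begin{thm}\label{thm:B}
Suppose that every $(A~B)\in\mathcal H$ has a feedback matrix $K$ with
\[
\sum_{t=0}^{N-1}\left\Vert\begin{pmatrix}I\\K\end{pmatrix}(A+BK)^t\right\Vert_2\leq\kappa.
\]
Then an SDP with $\binom{k+s}{s}$ blocks, followed by at most that many linear least-squares problems, approximates (\ref{PB}) within the factor $1+4\beta^2\kappa^2/s$.
\end{thm}
\begin{proof}
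Write $H=(A~B)$, $r_0=x_0$ and $u_N=u_N^{\rm r}=\boldsymbol0$. For $0\leq t\leq N$, form the columns $\bar r_t=(r_t;u^{\rm r}_t)$ and $e_t=(x_t;u_t)-\bar r_t$. Let $e^x_t$ be the state part of $e_t$. The dynamics read $e_0^x=\boldsymbol0$ and $e^x_t=He_{t-1}+H\bar r_{t-1}-r_t$. Form (\ref{Rs}) with $q=2$, the variables $(\pi_\alpha,H_\alpha,e_\alpha)$ and the cone over $\mathcal H$. Use the constraints $H_\alpha=\sum_i\pi_{\alpha\oplus i}V_i$ and
\[
e^x_{\alpha,t}=\sum_iV_ie_{\alpha\oplus i,t-1}+H_\alpha\bar r_{t-1}-\pi_\alpha r_t,
\]
and set $e^x_{\alpha,0}$ and the control part of $e_{\alpha,N}$ to zero. As in Theorem \ref{thm:sdp}, this is a relaxation of (\ref{PB}).

At an active $\alpha$, define $(A~B)$, $\tilde e$, $\theta$ and $w^i$ as in the proof of Theorem \ref{thm:main}, and put $(\tilde x_t;\tilde u_t)=\bar r_t+\tilde e_t$. Then $\tilde x_0=x_0$ and
\[
\tilde x_{t+1}=A\tilde x_t+B\tilde u_t+g_t,\qquad g_t=\sum_i\theta_iV_iw^i_t.
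\]
Apply the control $u_t=\tilde u_t-Kz_t$ to the true system, where $z_t=\tilde x_t-x_t$. Then $z_0=\boldsymbol0$ and $z_{t+1}=(A+BK)z_t+g_t$. Hence the true error sequence differs from $\tilde e$ in norm by at most
\[
\kappa\Vert g\Vert_{2,2}\leq\beta\kappa\Big(\sum_i\theta_i\Vert w^i\Vert_{2,2}^2\Big)^{1/2}.
\]
Minimizing over $U$ for this $(A~B)$ can only decrease the error, and it does not require $K$. Thus (\ref{active}) holds for the best candidate with $\Gamma=\beta\kappa$, and Lemma \ref{lem:martingale} applies as before.
\end{proof}

\subsubsection{Fixed state dimension}
In fixed dimension, no list of vertices is needed.

\begin{thm}\label{thm:fixed}
Fix $n$ and let $C=I$. Suppose that every feasible $A$ of (\ref{P}) has $\Vert A\Vert_2\leq\beta$ and spectral radius at most one. Then the ratio $1+\varepsilon$ is attained by one SDP whose size is polynomial in the size of (\ref{P}), $N$, $\beta$ and $1/\varepsilon$.
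\end{thm}
\begin{proof}
Take as vertices the $k=2n^2$ matrices with one entry equal to $\pm n^2\beta$ and all others zero. Their convex hull contains every feasible $A$, and $\varrho=n^2\beta$ for $V_0=O$. Write the Schur form of a feasible $A$ as $D+T$, with $D$ diagonal and $T$ strictly upper triangular. Then $\Vert D\Vert_2\leq1$ and $\Vert T\Vert_2\leq2\beta$. A product of factors $D$ and $T$ vanishes if $T$ occurs at least $n$ times. So
\[
\Vert A^t\Vert_2\leq\sum_{j=0}^{n-1}\binom tj(2\beta)^j\leq(1+2\beta t)^{n-1},
\]
and $\kappa\leq N(1+2\beta N)^{n-1}$. By Remark \ref{rem:time}, a level $s$ polynomial in $N$, $\beta$ and $1/\varepsilon$ suffices. The relaxation has at most $(s+1)^{2n^2}$ blocks.
\end{proof}

\section{Computational intractability}\label{section:4}
This section examines the dependence on $s$ and $G_q$, the factor $L$, and the condition on the spectral radius. All data are rational, and $\ell$ is their bit size. An approximation algorithm must return a feasible solution.

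The exponential time hypothesis (ETH) states that, for some $c_0>0$, satisfiability of 3-CNF formulas with $M$ variables cannot be decided in time $O(2^{c_0M})$ \cite{Impagliazzo2001}. Its gap version (Gap-ETH) \cite{Dinur2016,Manurangsi2017} states the following for some $c_0,\eta_0>0$. No algorithm with running time $O(2^{c_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\eta_0M$ clauses.

\subsection{The trade-off between time and accuracy}
We group the clauses of a formula into blocks, a standard device in parameterized complexity \cite{Chalermsook2017}.

\begin{lem}\label{lem:reduction}
Fix $q\in\{1,2\}$, $N\geq2$ and a rational $\beta>0$, and write $G=G_q$. Let the $M$ clauses of a 3-CNF formula be divided into $R\leq M$ blocks, each satisfiable and of size at most $\lceil M/R\rceil$. Let $\eta\in(0,1]$ be rational. One can construct an instance of (\ref{P}) with $C=I$, no control, and $A$ ranging over the whole convex hull of $k\leq R\,8^{\lceil M/R\rceil}$ matrices of norm at most $\beta$. The construction takes time polynomial in $k$, $M$ and the bit size of $\eta$. For an explicit $Y>0$, the following hold.
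\begin{itemize}
\item[(a)] If the formula is satisfiable, then $v^*\leq Y$.
\item[(b)] If every assignment violates clauses in at least $\eta R$ blocks, then $v^*\geq Y\sqrt{1+\eta^2G^2/(144R)}$.
\end{itemize}
\end{lem}
\begin{proof}
A \emph{label} is a block together with an assignment of its variables that satisfies all of its clauses. Number the labels $1,\ldots,k$. For $\theta\in\Delta_k$, call $R\theta_i$ the \emph{weight} of label $i$, and put $\phi=R\Vert\theta\Vert_2^2$. Define an affine map $g(\theta)$ with two kinds of coordinates:
\begin{itemize}
\item for each block, the total weight of its labels minus one;
\item for each variable and each two blocks containing it, the difference between the total weights of their labels that set the variable to true.
\end{itemize}
Write $g(\theta)=\sum_i\theta_ig^i$. A satisfying assignment selects one label in each block. Giving these labels weight one yields $g(\theta)=\boldsymbol0$ and $\phi=1$.

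Assume the hypothesis of (b), and suppose that all coordinates of $g(\theta)$ are at most $\delta=\eta/18$ in absolute value. Call a label \emph{heavy} if its weight exceeds $2/3$. Each block has at most one heavy label. If two heavy labels disagreed on a variable, a coordinate of $g(\theta)$ would exceed $1/3-\delta>\delta$ in absolute value. So the heavy labels extend to a common assignment, and at least $\eta R$ blocks have no heavy label. The squared weights sum to at most $(1+\delta)^2$ in any block, and to at most $\frac23(1+\delta)$ in a block without a heavy label. Hence
\begin{equation}\label{phi}
\phi\leq(1+\delta)^2(1-\eta/3)\leq1-\eta/6.
\end{equation}

We now define the system. The state space is the orthogonal sum of the space containing $g(\theta)$ and a space with orthonormal basis $o,b_1,\ldots,b_k,d_2,\ldots,d_N$. For positive integers $\Lambda$ and $\Lambda_0$, let
\[
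V_io=(Rb_i+\Lambda g^i)/\Lambda_0,\qquad V_ib_i=\beta d_2,\qquad V_id_t=\beta d_{t+1}~~(2\leq t<N),
\]
and let all other columns of $V_i$ be zero. The nonzero columns are orthogonal. Once $\Lambda$ is fixed, we choose $\Lambda_0$ so large that $\Vert V_io\Vert_2\leq\beta$ for all $i$. Then $\Vert V_i\Vert_2\leq\beta$. For $x_0=\Lambda_0o$ and $A=\sum_i\theta_iV_i$, the states are
\[
x_1=R\sum_i\theta_ib_i+\Lambda g(\theta),\qquad x_t=\beta^{t-1}\phi\,d_t,\quad t=2,\ldots,N.
\]
Put $\psi=1-\phi$.

For $q=2$, take $r_1=\boldsymbol0$, $r_t=\beta^{t-1}(1+R/G^2)d_t$ for $t\geq2$, and $Y^2=R(R+G^2)/G^2$. Then
\[
E_2^2=R\phi+\Lambda^2\Vert g(\theta)\Vert_2^2+G^2(\psi+R/G^2)^2=Y^2+R\psi+G^2\psi^2+\Lambda^2\Vert g(\theta)\Vert_2^2.
\]
This proves (a). If $\psi\geq\eta/6$, then
\[
E_2^2\geq Y^2+\frac{\eta^2}{36}(R+G^2)=Y^2\Big(1+\frac{\eta^2G^2}{36R}\Big).
\]

For $q=1$, take $r_1=(2R/G)o$, $r_t=\beta^{t-1}d_t$ for $t\geq2$, and $Y^2=R(4R+G^2)/G^2$. Then
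\[
E_1=\sqrt{Y^2-R\psi+\Lambda^2\Vert g(\theta)\Vert_2^2}+G|\psi|.
\]
This proves (a). Note that $YG\geq2R$. If $\psi\geq\eta/6$, then $E_1\geq Y-R\psi/Y+G\psi\geq Y+G\psi/2$. Since $\psi\leq1$,
\[
E_1^2\geq Y^2+2R\psi+\frac{G^2\psi^2}4\geq Y^2+\frac{\eta^2}{144}(4R+G^2)=Y^2\Big(1+\frac{\eta^2G^2}{144R}\Big).
\]

By (\ref{phi}), the bound in (b) holds at every $\theta$ for which all coordinates of $g(\theta)$ are at most $\delta$ in absolute value. At every other $\theta$, we have $E_q\geq\Lambda\delta$. Choosing $\Lambda\geq Y(1+G)/\delta$ proves (b).
\end{proof}

\begin{thm}\label{thm:lower}
Assume Gap-ETH. There is a constant $c>0$ such that the following holds for all $q\in\{1,2\}$, $N\geq2$, rational $\beta>0$ and integers $s\geq1$. No algorithm with running time $O(\ell^s)$ approximates (\ref{P}) under (\ref{polytopic}) within the ratio
\[
\sqrt{1+cG_q^2/s}.
\]
This holds even when $C=I$, there is no control, and $A$ ranges over the whole polytope.
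\end{thm}
\begin{proof}
Suppose that such an algorithm exists. We may take $\eta_0$ rational. Given a formula with $M$ clauses, divide it into $R$ blocks of size at most $\lceil M/R\rceil$, for a constant $R$ chosen below. If a block is unsatisfiable, so is the formula. Otherwise, apply Lemma \ref{lem:reduction} with $\eta=\eta_0/2$. A block has at most $2M/R$ clauses. Thus an assignment violating $\eta_0M$ clauses violates clauses in at least $\eta R$ blocks.

The instance consists of $k=O(2^{3M/R})$ matrices of order $k+O(M)$, so $\ell\leq2^{10M/R}$ for large $M$. Building it, running the algorithm and evaluating the returned solution take time $O(2^{c_1sM/R})$, where $c_1$ is an absolute constant. Choose
\[
R=\lceil c_1/c_0\rceil s,\qquad c=\frac{\eta^2}{288\lceil c_1/c_0\rceil}.
\]
The running time is then $O(2^{c_0M})$, and the ratio is strictly smaller than the gap between (a) and (b). This contradicts Gap-ETH.
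\end{proof}

\begin{rem}
Taking $R=M$ and $\eta=1/M$ in Lemma \ref{lem:reduction} gives a polynomial reduction with an inverse polynomial gap. So for every fixed $q$, $N\geq2$ and rational $\beta>0$, problem (\ref{P}) is NP-hard and has no fully polynomial scheme unless ${\rm P}={\rm NP}$. The rank condition on $C$ cannot be dropped either. In the same instance, let $C$ delete the coordinates $b_i$, and take $r_1=\boldsymbol0$ and $r_t=\beta^{t-1}d_t$. Then $v^*=0$ if and only if the formula is satisfiable.
\end{rem}

\subsection{The cumulative error over long horizons}
A \emph{free game} consists of finite question sets $\mathcal X,\mathcal Y$, finite answer sets $\mathcal A,\mathcal B$, and a table $W:\mathcal X\times\mathcal Y\times\mathcal A\times\mathcal B\to[0,1]$. Its value is the maximum, over maps $a:\mathcal X\to\mathcal A$ and $b:\mathcal Y\to\mathcal B$, of the average of $W(x,y,a(x),b(y))$ over $\mathcal X\times\mathcal Y$.

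\begin{lem}[Aaronson, Impagliazzo and Moshkovitz \cite{Aaronson2014}]\label{lem:AIM}
Assume ETH. There is $\delta_0>0$ such that, for every $\gamma<1$, no algorithm with running time $M^{O((\log M)^\gamma)}$ distinguishes free games of size $M$ and value $1$ from those of value at most $1-\delta_0$.
\end{lem}

\begin{thm}\label{thm:log}
Assume ETH. Let $q=1$ and $\beta=1/2$, and let $N$ be part of the input. There is $\varepsilon_0>0$ such that, for every $\gamma<1$, no algorithm with running time $\ell^{O((\log\ell)^\gamma)}$ approximates (\ref{P}) under (\ref{polytopic}) within $1+\varepsilon_0$.
\end{thm}
\begin{proof}
Given a free game, number the pairs $(x,a)\in\mathcal X\times\mathcal A$ by $j=1,\ldots,J$. Let $N=n=2J$, $B=C=I$ and $x_0=r_t=\boldsymbol0$. Denote the standard basis by $d_1,d_1',\ldots,d_J,d_J'$. For each $(y,b)\in\mathcal Y\times\mathcal B$, define a vertex of norm at most $1/2$ by
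\[
V_{y,b}\,d_j=\tfrac12\big(1-W(x,y,a,b)\big)d_j',\qquad V_{y,b}\,d_j'=\boldsymbol0,\qquad j=(x,a).
\]
The feasible matrices are $A=\sum\theta_{y,b}V_{y,b}$, where $\theta\geq0$ and $\sum_b\theta_{y,b}=1/|\mathcal Y|$ for all $y$. The feasible controls are $u_{2j-2}=\xi_jd_j$ and $u_{2j-1}=\boldsymbol0$, where $\xi\geq0$ and $\sum_a\xi_{(x,a)}=1/|\mathcal X|$ for all $x$.

The states are $x_{2j-1}=\xi_jd_j$ and $x_{2j}=\xi_jAd_j$. Hence
\[
E_1=1+\frac12\Big(1-\sum_{x,y,a,b}\xi_{(x,a)}\theta_{y,b}W(x,y,a,b)\Big).
\]
The sum is the payoff of a pair of randomized strategies, so its maximum is the value of the game. Thus $v^*=1$ for games of value $1$, and $v^*\geq1+\delta_0/2$ for games of value at most $1-\delta_0$. The instance has polynomial size. Lemma \ref{lem:AIM} gives the claim with $\varepsilon_0=\delta_0/4$.
\end{proof}
Theorem \ref{thm:main} attains this ratio in time $\ell^{O(\log\ell)}$, so the power of the logarithm in its exponent is optimal under ETH.

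\subsection{Unstable scalar systems}
The next reduction adapts the polytope used by Matsui \cite{Matsui1996} for linear multiplicative programming.

\begin{thm}\label{thm:scalar}
Fix $q\in\{1,2\}$ and rationals $1<\gamma<\beta$. It is NP-hard to approximate (\ref{P}) within $\gamma^N$, even when $n=m=1$, $B=C=1$, and $\mathcal T$ is a projection of a polytope on which $1\leq A\leq\beta$.
\end{thm}
\begin{proof}
Take a 3-CNF formula with $M$ variables. Consider the vectors $\xi\in[0,1]^M$ for which the values $\xi_i$ or $1-\xi_i$ of the literals in each clause sum to at least one. Add variables $\zeta_{ij}=\zeta_{ji}$ with $\zeta_{ii}=\xi_i$ and
\[
\max\{0,\xi_i+\xi_j-1\}\leq\zeta_{ij}\leq\min\{\xi_i,\xi_j\}.
\]
Put $h_i=\xi_i(1-\xi_i)$. These constraints imply
\[
\zeta_{ij}-\xi_i\xi_j\leq\min\{\xi_i(1-\xi_j),\xi_j(1-\xi_i)\}\leq h_i,\quad
\xi_i\xi_j-\zeta_{ij}\leq\min\{\xi_i\xi_j,(1-\xi_i)(1-\xi_j)\}\leq h_i.
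\]
Let $w=\sum_i5^{-i}\xi_i\in[0,1]$ and $z=\sum_{i,j}5^{-i-j}\zeta_{ij}$. Then
\[
z-w^2\geq\sum_i25^{-i}h_i\Big(1-2\sum_{j>i}5^{i-j}\Big)\geq\frac12\sum_i25^{-i}h_i.
\]
A satisfying assignment gives $z=w^2$. If the formula is unsatisfiable, then some $\xi_i$ lies in $[1/3,2/3]$, since otherwise rounding $\xi$ would satisfy it. In that case $z-w^2\geq25^{-M}/9$. If the polytope is empty, linear programming already decides the formula.

Let $\gamma'=(\gamma+\beta)/2$ and $\delta=\beta-\gamma'$. Put $x_0=r_t=0$, and define $\mathcal T$ by
\[
A=\gamma'+\delta w,\qquad u_0=w,\qquad u_1=-\gamma'w-\delta z,\qquad u_t=0~~(t\geq2).
\]
Then $x_1=w$ and $x_t=A^{t-2}\delta(w^2-z)$ for $t\geq2$. Thus $v^*\leq1$ if the formula is satisfiable, and $v^*\geq(\gamma')^{N-2}\delta\,25^{-M}/9$ otherwise. The latter exceeds $2\gamma^N$ for some $N=O(M)$.
\end{proof}

\section{Concluding remarks}\label{section:5}
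Under polytopic uncertainty with a fixed gain bound, the choice of a transition matrix and its controls can be approximated to any relative accuracy by semidefinite programming. The time is polynomial for the least-squares error and quasi-polynomial for the cumulative error. For the least-squares error, and under Gap-ETH, the best squared ratio in time $\ell^{\Theta(s)}$ is $1+\Theta(G_2^2/s)$.

Several limits remain. For the cumulative error, the upper bound $1+2G_1\sqrt{L/s}$ and the lower bound $\sqrt{1+cG_1^2/s}$ do not match, and the exact trade-off is open. The schemes need a short list of vertices of moderate norm, which a box of matrices in high dimension generally does not provide. Finally, the relaxations grow quickly with $s$, and their low levels have not been tested numerically.

\end{document}
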